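\documentclass{amsproc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title[Deterministic Auctions With Common Values]{Deterministic Auctions With Common Values and More Goods Than Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suppose that $n$ buyers each want one of $m$ goods and each observe one signal per good. For a class of linear, separable common values, Ciupan gives an efficient auction when $m\leq n$. If $m>n$, the designer must also decide which goods to sell, and the known constant-factor guarantee uses randomization. We ask what a deterministic auction can achieve. Assume that valuations are separable, and that a signal adds the same nonnegative amount to every other buyer's value and at least that amount to its owner's. For all $n$ and $m$ we construct a deterministic, ex post truthful auction with welfare at least $\OPT/52000-85h$, where $h$ is the largest value of one buyer for one good. The auction treats buyers asymmetrically, and it must. In the linear model with weight $\beta\in(0,1)$ on the other buyers' signals, no symmetric deterministic truthful auction has a guarantee of this form, and for $m\geq 64n^5$ the best approximation ratio of such auctions is exactly $1+\beta(n-1)$.
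\end{abstract}

\maketitle

\section{Introduction}

Let $N$ be a set of $n\geq 2$ buyers and $M$ a set of $m$ goods. Buyer $i$ privately observes a signal $s_{iK}$ for each good $K$. As in Ciupan \cite{ciupan}, the signal contributes $w_{iK}=w_i(s_{iK})$ to her own valuation of $K$, and $f_{iK}=f_i(s_{iK})$ to the valuation of each other buyer. Her value for $K$ is therefore
\begin{equation}\label{val}
v_{iK}=w_{iK}+\sum_{j\neq i}f_{jK},
\end{equation}
and her value for a set of goods is her value for the best good in it. We assume that
\begin{equation}\label{dom}
0\leq f_{iK}\leq w_{iK}.
\end{equation}
The functions $w_i,f_i$ need not be linear. If signals lie in $[0,\infty)$ and each $f_i$ is nondecreasing, then \eqref{dom} follows from conditions (4.4) and (4.5) of \cite{ciupan}, once the constants $f_j(0)$ are moved into the functions $w_i$.

\emph{Example 1.} In the \emph{resale model}, signals lie in $[0,\infty)$ and, for a fixed $\beta\in(0,1)$,
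\[
v_{iK}=s_{iK}+\beta\sum_{j\neq i}s_{jK}.
\]

An \emph{auction} maps reports to an allocation and payments, and may leave goods unsold. Unless we say otherwise, auctions are deterministic. Utility is value minus payment. An auction is \emph{truthful} if honest reporting is a Nash equilibrium at every signal profile. It is \emph{individually rational} if every buyer has nonnegative utility in that equilibrium.

We only consider auctions that give each buyer at most one good. Nothing is lost by this: replacing a bundle by its best good, according to the reports, preserves honest utilities and makes no deviation more attractive. The \emph{welfare} $W$ is the sum of the buyers' values for the goods they receive. We write $\OPT$ for the largest possible welfare and put
\[
h=\max_{i,K}v_{iK}.
\]

For linear valuations and $m\leq n$, the auctions of \cite{ciupan} attain $W=\OPT$, using chance only to break ties. This is unusual, since multidimensional signals generally rule out efficiency \cite{dm,jm}. It is possible because every good is sold, so the common term $\sum_{j,K}f_{jK}$ is collected by every allocation under consideration. The case $m>n$ is left open in \cite{ciupan}, and it has a new feature.

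\emph{Example 2.} In the resale model, let buyer $1$ have signal $1$ on a set $S$ of $n$ goods, and let all other signals be tiny. Then $\OPT\approx 1+\beta(n-1)$. Nearly all of this is lost if the other buyers follow their own slight preferences to goods outside $S$.

Some buyers must therefore accept goods chosen by others, and the designer does not know in advance who should choose and who should accept. Eden, Feldman, Fiat, Goldner and Karlin \cite{sos} assign these roles by coin flips. Their random-sampling auction applies to \eqref{val} and has expected welfare at least $\OPT/4$. \emph{Can a constant fraction of the welfare be obtained without the coins?}

We show that it can, up to an additive loss of $O(h)$, but only by treating buyers asymmetrically. In Section 2 we check that the Vickrey--Clarke--Groves auction has approximation ratio at most $1+\beta(n-1)$ in the resale model. In Section 3 we prove that, with enough goods, no symmetric truthful auction does better, and that no truthful auction guarantees more than about half of $\OPT$ for large $n$. In Section 4 we prove the main result: under \eqref{val} and \eqref{dom}, for all $n$ and $m$, some truthful and individually rational auction has
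\[
W\geq \frac{\OPT}{52000}-85h .
\]
The constants are poor, so the bound has content only when $\OPT/h$ is very large. What matters is that they do not depend on $n$, $m$ or the valuation functions.

We know of no earlier deterministic guarantee of this kind for distinct goods and multidimensional signals. The recent deterministic results of Feldman \cite{feldman} concern one-dimensional signals, with a single good or a matroid constraint. Under general downward-closed constraints, deterministic auctions can be forced to lose a factor $n-1$ even with single crossing \cite{sos}.

The shape of our answer has a precedent in revenue maximization with private values and identical units. There, symmetric deterministic auctions fail \cite{ghw}, while asymmetric ones match randomized auctions up to a constant factor and an additive $O(h)$ \cite{derand}. That derandomization does not have to keep two buyers from receiving the same good, which is the main difficulty here.

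\section{Private values and the Vickrey--Clarke--Groves auction}

Separability reduces incentives to the case of private values, as in \cite{sos}. We write $\emptyset$ for receiving nothing and put $w_{i\emptyset}=f_{i\emptyset}=0$. If buyer $i$ receives $K\in M\cup\{\emptyset\}$, her \emph{base price} is her payment minus the reported value of $\sum_{j\neq i}f_{jK}$. When the others are honest, her utility is
\begin{equation}\label{base}
w_{iK}-(\text{base price}).
\end{equation}

\begin{lemma}\label{menu}
Fix a truthful auction and the signals of all buyers except $i$. There are prices $p(K)\in\mathbb R\cup\{\infty\}$, for $K\in M\cup\{\emptyset\}$, not all infinite, such that buyer $i$ always receives an option maximizing $w_{iK}-p(K)$.
\end{lemma}

\emph{Proof.} Two reports that yield the same option $K$ have the same base price, since otherwise one of them would be a profitable deviation from the other. Call this price $p(K)$, and let $p(K)=\infty$ if no report yields $K$. The claim follows from \eqref{base}. $\square$

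By \eqref{base}, choosing a matching of maximum $w$-weight, with the Vickrey--Clarke--Groves payments \cite{vickrey,clarke,groves} as base prices, is truthful and individually rational. We call this the VCG auction.

\begin{theorem}\label{vcg}
In the resale model, the VCG auction has $\OPT\leq(1+\beta(n-1))W$.
\end{theorem}

\emph{Proof.} Let $C_K=\sum_js_{jK}$, so that $v_{iK}=(1-\beta)s_{iK}+\beta C_K$. If the chosen matching has weight $P$, then
\[
W=(1-\beta)P+\beta\sum_{K\text{ sold}}C_K\geq P.
\]
Moving a buyer to an unsold good cannot increase the weight, so $C_K\leq P$ for every unsold $K$. If the efficient allocation uses at most $n-1$ of the unsold goods, then $\OPT\leq W+\beta(n-1)P$. Otherwise it uses only unsold goods, and $\OPT\leq(1-\beta)P+\beta nP$. $\square$

\section{Common values and the limits of deterministic auctions}

In this section we work in the resale model. Given $\varepsilon\in(0,1)$, put $\delta=\varepsilon/n^2$. A \emph{noise vector} is a random vector whose $m$ coordinates are independent and uniform on a finite grid in $[0,\delta]$.

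Against any fixed prices, the probability that a buyer whose signal is a noise vector has two best options tends to zero as the grid is refined, uniformly in the prices. So does the probability that two independent noise vectors coincide.

\subsection{The auction is symmetric}

An auction is \emph{symmetric} if, at profiles of pairwise distinct signal vectors, permuting the buyers permutes the allocation. The VCG auction is symmetric if it breaks ties after sorting the buyers lexicographically by their reports.

\begin{theorem}\label{sym}
Let $m\geq 64n^5$ and $\varepsilon\in(0,1)$. Every symmetric truthful auction for the resale model has a profile at which
\[
\OPT\geq 1+\beta(n-1),\qquad h\leq 1+\varepsilon,\qquad W\leq 1+\varepsilon.
\]
Hence the best approximation ratio of such auctions is exactly $1+\beta(n-1)$.
\end{theorem}

\emph{Proof.} By Lemma \ref{menu} and symmetry, at profiles of distinct vectors each buyer receives a best option against prices that depend only on the set of the other buyers' vectors.

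Give buyer $1$ the indicator vector $\mathbf 1_S$ of a uniformly random set $S$ of $n$ goods, and give the others independent noise vectors. It suffices to show that, with positive probability, no buyer $i\geq2$ receives a good of $S$. Such a profile has the three stated properties, because the noise adds at most $n\delta$ to each value.

Fix $i\geq 2$, and fix distinct noise vectors for the remaining $n-2$ buyers. Let $p_S$ be the prices offered against these vectors and $\mathbf 1_S$. For $K\in S$, let $C(K,S)$ be the set of goods $L\neq K$ with $p_S(L)\leq p_S(K)$. Call the pair $(K,S)$ \emph{favored} if
\[
p_S(K)\leq\min_{L\in M\cup\{\emptyset\}}p_S(L)+\delta
\quad\text{and}\quad |C(K,S)|<4n^2 .
\]

Suppose that $(K,S)$ and $(K,S')$ are favored, that $S\neq S'$, and that
\[
S'\cap C(K,S)=S\cap C(K,S')=\emptyset.
\]
Give buyers $1$ and $i$ the vectors $\mathbf 1_S$ and $\mathbf 1_{S'}$. For each of them, $K$ is strictly the cheapest good with signal $1$, and it costs at most $\delta<1$ more than any other option. Both would receive $K$, which is impossible.

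Now fix $K$, and let $\phi_K$ be the fraction of the sets $S\ni K$ for which $(K,S)$ is favored. Draw $S,S'\ni K$ independently and uniformly. Each contains any given other good with probability at most $n/m$. If both pairs are favored, then $S=S'$ or one of the two intersections above is nonempty. Hence
\[
\phi_K^2\leq\frac nm+2\phi_K\cdot4n^2\cdot\frac nm
\leq\frac1{64n^4}+\frac{\phi_K}{8n^2}.
\]
Thus $u=8n^2\phi_K$ satisfies $u^2\leq1+u$, and so $\phi_K\leq1/(4n^2)$. The random set $S$ therefore belongs to a favored pair with probability at most $\sum_K\frac nm\phi_K\leq1/(4n)$.

Next let $K\in S$, with $(K,S)$ not favored. If the first condition fails, then $K$ is never a best option for the noise vector of buyer $i$. If the second fails, then $K$ is her unique best option only if her signal for $K$ exceeds her signals for all of $C(K,S)$. This has probability at most $1/(4n^2)$. Summing over $K\in S$ gives at most $1/(4n)$.

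So buyer $i$ has a unique best option that lies in $S$ with probability at most $1/(2n)$. Sum over $i\geq 2$, and take the grid fine enough that ties and coinciding vectors have total probability less than $1/2$. This gives the required profile. The last sentence of the theorem follows from Theorem \ref{vcg}. $\square$

\subsection{The auction is arbitrary}

\begin{theorem}\label{half}
Let $m\geq n^22^{n-1}$ and $\varepsilon\in(0,1)$. Every truthful auction for the resale model has a profile at which
\[
\OPT\geq 1+\beta(n-1),\qquad h\leq 1+\varepsilon,\qquad
W\leq 1+\beta\Big\lfloor\frac{n-1}2\Big\rfloor+\varepsilon.
\]
\end{theorem}

\emph{Proof.} Let $z$ be a profile of independent noise vectors. For a buyer $j$ and a set $S$ of $n$ goods, let $z^{j,S}$ be the profile obtained by adding $\mathbf 1_S$ to $z_j$. There are finitely many pairs $(j,S)$. With a fine grid, we can therefore fix $z$ so that at every $z^{j,S}$ every buyer $i\neq j$ has a unique best option.

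Fix a good $K$. For $i\neq j$, draw an arrow $i\to j$ if $i$ receives $K$ at $z^{j,S}$ for some $S\ni K$. Suppose that $i\to j$ by way of $S$ and $j\to i$ by way of $S'$. Add $\mathbf 1_S$ to $z_j$ and $\mathbf 1_{S'}$ to $z_i$ at the same time. Buyer $i$ faces the same prices as at $z^{j,S}$, and her signal for $K$ has risen at least as much as any other. So she still receives $K$. The same holds for $j$, a contradiction.

There are thus at most $n(n-1)/2$ arrows. Some buyer $j$ receives arrows from a set $I$ of at most $(n-1)/2$ buyers. The pair $(j,I)$ takes at most $n2^{n-1}$ values, so some set $S$ of $n$ goods shares the same pair. At $z^{j,S}$, only buyers in $I\cup\{j\}$ receive goods of $S$. $\square$

For two buyers and at least eight goods, the best ratio of any deterministic truthful auction is therefore exactly $1+\beta$. Letting $n$ grow in the two theorems, we see that a guarantee $W\geq c\,\OPT-Ch$ for all $n$ and $m$ requires $c\leq1/2$, and that for symmetric auctions no $c>0$ is possible.

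\section{Common values and an asymmetric auction}

We return to general valuations satisfying \eqref{val} and \eqref{dom}. Buyers will report the numbers $w_{iK}$ and $f_{iK}$ directly, so the designer need not know the functions $w_i$ and $f_i$.

The private part of the welfare is collected by a competition between fixed groups of buyers. The common part is collected by \emph{takers}, who accept a good recommended by another group and cannot influence what they receive. Letting one group decide for another is familiar from random sampling \cite{ghw,sos} and from impartial selection \cite{alon,hm}.

Two obstacles have to be overcome. First, the group with the best recommendations may itself contain takers, and the goods reserved for them may be the very goods it recommends. We make this cheap by reserving for each buyer a good that her colleagues rate poorly. Second, a taker must stay away from every good that some report of hers could cause to be sold in the competition. We design the competition so that, when takers are needed, this leaves half of the recommendations usable by some group of takers.

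\subsection{Lists and reserved goods}

Add at most $79$ fictitious buyers, who report zero, so that $n=80q$ for an integer $q$. Add fictitious goods, for which all reports are zero, so that $m\geq n$. A good assigned to a fictitious buyer stays unsold, and receiving a fictitious good means receiving nothing.

Fix the following partition of the buyers in advance.
\begin{itemize}
\item There are four \emph{teams}, indexed by $g\in\{0,1,2,3\}$. Team indices are read modulo $4$.
\item Each team consists of four \emph{cells}: two $X$-cells and two $Y$-cells.
\item Each cell consists of five \emph{squads}. Each squad has $q$ members, numbered $1,\dots,q$.
\end{itemize}
Ties between goods, squads, cells or matchings are broken by fixed orders.

For a squad $\sigma$ put $F_\sigma(K)=\sum_{j\in\sigma}f_{jK}$, and extend $F_\sigma$ additively to sets of goods. The \emph{list} of $\sigma$ consists of the $n$ goods with the largest $F_\sigma$, in decreasing order. It is cut into consecutive \emph{blocks} $1,\dots,q$ of $80$ goods each. Let $T(\sigma)$ be the total of $F_\sigma$ over the list. Rank the squads by decreasing $T$, let $\sigma_g$ be the first squad of team $g$, and put
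\[
\tau_g=T(\sigma_g)/320 .
\]

Each buyer $i$ in team $g$ has a \emph{reserved good} $\gamma(i)$ on the list of $\sigma_{g-1}$, defined as follows. For each $t$, go through the $20$ squads of team $g$ in a fixed order. If $i$ is member $t$ of the current squad $\sigma$, then $\gamma(i)$ is the good that minimizes
\begin{equation}\label{least}
F_\sigma(K)-f_{iK}
\end{equation}
among the goods of block $t$ not yet reserved for this team. At least $61$ goods are available at each step.

The reserved goods of one team are distinct. The good $\gamma(i)$ depends only on the reports of teams $g-1$ and $g$, and it does not depend on the report of $i$.

\subsection{The competition between cells}

For a set $H$ of buyers, let $P(H)$ be the largest $w$-weight of a matching of members of $H$ to goods. For team $g$ define
\[
y_g=\max_Y P(Y),\qquad
B_g=\max\Big\{y_g,\ \tfrac14\max_XP(X)\Big\},\qquad
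R_g=\max\{B_g,\tau_g\},
\]
where $Y$ and $X$ range over its $Y$-cells and $X$-cells. These numbers depend only on the reports of team $g$.

To settle ties between teams we attach tags to numbers. The numbers $y_g$, $B_g$ and $b_g$ (defined below) have tag $g$, and every $\tau_g$ has tag $-1$. We write $\succ$ for the order that compares values first and tags second. The maximum defining $R_g$ is taken in this order. The numbers $R_g$ and $E_g$ (defined below) keep the tag of the number they are set equal to.

Team $g$ is \emph{restricted} if
\begin{equation}\label{restr}
y_g\succ R_{g-1}\quad\text{and}\quad y_g\succ R_{g+2}.
\end{equation}
For an $X$-cell of a restricted team $g$, a matching is \emph{admissible} if it avoids all odd blocks, or avoids all even blocks, of the list of $\sigma_{g-1}$. For any other cell, every matching is admissible. Let $V(H)$ be the largest weight of an admissible matching of the cell $H$, and let $\mu_H$ be the first matching that attains it. Every matching is a union of two admissible ones, so
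\begin{equation}\label{halfP}
P(H)/2\leq V(H)\leq P(H).
\end{equation}
Put
\[
b_g=\max\Big\{y_g,\ \tfrac14\max_XV(X)\Big\},\qquad
E_g=\begin{cases}b_g&\text{if }B_g\geq\tau_g,\\ \tau_g&\text{otherwise.}\end{cases}
\]
Then $B_g/2\leq b_g\leq B_g$ and $b_g\preceq E_g\preceq R_g$. If team $g$ is unrestricted, then $b_g=B_g$ and $E_g=R_g$.

Team $g$ \emph{wins} in either of the following cases:
\begin{align}
&g\text{ is restricted and }b_g\succ B_{g+1};\label{winr}\\
&g\text{ is unrestricted and }b_g\succ E_{g-1},\ b_g\succ R_{g+1},\ b_g\succ R_{g+2}.\label{winu}
\end{align}
In both cases $b_g\succ b_e$ for every $e\neq g$, so at most one team wins. The \emph{winning cell} is the cell of the winning team with the largest $V$.

\begin{lemma}\label{thr}
Fix the reports outside a cell $H$. Then the admissible matchings of $H$ are fixed. Whether $H$ wins depends only on the number $V(H)$, and there is a finite $\pi(H)\geq0$ such that $H$ wins if $V(H)>\pi(H)$ and loses if $V(H)<\pi(H)$.
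\end{lemma}

\emph{Proof.} Let $H$ lie in team $g$. The number $E_{g-1}$ depends only on teams $g-1$, $g-2$ and $g+1$. So none of the right-hand sides in \eqref{restr}, \eqref{winr} and \eqref{winu} depends on team $g$. The reports of $H$ enter these conditions, and the choice of the winning cell, only through $V(H)$. Also, $H$ wins if $V(H)$ is large enough. It remains to check that the admissible matchings are fixed and that raising $V(H)$ preserves a win.

If $H$ is an $X$-cell, it has no effect on \eqref{restr}, and both claims are clear. If $H$ is a $Y$-cell, all of its matchings are admissible, and $b_g=y_g=V(H)$ whenever it wins. Raising $V(H)$ can only turn an unrestricted team into a restricted one. This does not raise $V$ for the $X$-cells, and it replaces the inequalities in \eqref{winu} by the weaker one in \eqref{winr}. So $H$ still wins. $\square$

\subsection{The auction}

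Let $i$ belong to the cell $H$. She is a \emph{taker} if
\[
P(H\setminus\{i\})<\tfrac34\pi(H).
\]
She is a \emph{bidder} if she is not a taker and
\begin{equation}\label{test}
\max_Kw_{jK}\leq\tfrac13P(H\setminus\{i,j\})\quad\text{for all }j\in H\setminus\{i\}.
\end{equation}
Otherwise she is \emph{idle}. Her role does not depend on her own report.

\begin{enumerate}
\item \emph{Bidding.} Each buyer $i$ reports numbers $w_{iK}\geq f_{iK}\geq0$ for all goods $K$.

\item \emph{Allocation.} A bidder in the winning cell $H$ receives her good in $\mu_H$, if she has one. A taker $i$ in squad $\sigma$ of team $g$ receives $\gamma(i)$ if the following three conditions hold:
\begin{enumerate}
\item $\sigma_{g-1}$ ranks first among all squads other than $\sigma$;
\item $\gamma(i)$ is not the reserved good of a member of $\sigma_{g-1}$;
\item with the other reports fixed, no report of $i$ causes $\gamma(i)$ to be assigned to a bidder.
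\end{enumerate}
All other buyers receive nothing.

\item \emph{Payment.} A bidder $i$ in the winning cell $H$ has base price
\[
\max\{\pi(H),V^{-i}(H)\}-\big(V(H)-w_{i,\mu_H(i)}\big),
\]
where $V^{-i}(H)$ is the largest weight of an admissible matching of $H$ that does not use $i$. All other base prices are zero. A buyer who receives $K$ pays her base price plus $\sum_{j\neq i}f_{jK}$.
\end{enumerate}

We first check that this is a valid auction.

\begin{lemma}\label{feas}
No good is assigned twice.
\end{lemma}

\emph{Proof.} Bidders receive goods from a single matching, and condition (c) separates takers from bidders. Let $\alpha$ be the first of all squads, and let it lie in team $a$. By (a), a taker who receives a good belongs to $\alpha$ or to team $a+1$. Reserved goods are distinct within a team, and (b) separates team $a+1$ from $\alpha=\sigma_a$. $\square$

\begin{lemma}\label{truth}
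The auction is truthful and individually rational, and its payments are nonnegative.
\end{lemma}

\emph{Proof.} We use \eqref{base}. No buyer can change her role. An idle buyer has utility zero. For a taker $i$, neither $\gamma(i)$ nor conditions (a)--(c) depend on her report. For (b), this is because the reserved goods of $\sigma_{g-1}$ depend only on teams $g-1$ and $g-2$. Her base price is zero, so her utility is nonnegative and does not depend on her report.

Let $i$ be a bidder in the cell $H$. By Lemma \ref{thr}, the auction picks an alternative of largest reported weight from a family that she cannot affect. The family consists of the admissible matchings of $H$, together with the alternative that $H$ loses, which is given weight $\pi(H)$. Her utility is the true weight of the chosen alternative minus $\max\{\pi(H),V^{-i}(H)\}$. An honest report maximizes this quantity and makes it nonnegative. Her base price is nonnegative because deleting her edge from $\mu_H$ leaves an admissible matching. $\square$

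\begin{lemma}\label{roles}
Let $H$ be the winning cell.
\begin{enumerate}
\item If $j\in H$ is a taker, then every $i\in H\setminus\{j\}$ violates \eqref{test}. In particular, $H$ has no bidders.
\item If reports are honest and $V(H)\geq5h$, then all members of $H$ are bidders.
\end{enumerate}
\end{lemma}

\emph{Proof.} We have $P(H)\geq V(H)\geq\pi(H)$. In case (1) this gives $P(H)>\frac43P(H\setminus\{j\})$, so
\[
\max_Kw_{jK}\geq P(H)-P(H\setminus\{j\})>\tfrac13P(H\setminus\{j\})\geq\tfrac13P(H\setminus\{i,j\}).
\]
In case (2), every $w_{jK}$ is at most $h$. Hence $P(H\setminus\{i,j\})\geq3h$, and also $P(H\setminus\{i\})\geq\frac45V(H)\geq\frac34\pi(H)$. $\square$

From now on reports are honest. Let $\alpha$ be the first of all squads, let it lie in team $a$, and put
\[
\tau=\tau_a=\max_g\tau_g,\qquad B=\max_gB_g .
\]
We estimate the welfare in two cases.

\subsection{The private part is large}

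\begin{lemma}\label{priv}
If $B\geq\tau$, then $W\geq B/2-5h$.
\end{lemma}

\emph{Proof.} Let $B_e$ be the largest of the numbers $B_g$ in the order $\succ$. Then $B_e\succ R_g$ for all $g\neq e$, and $E_e=b_e\geq B/2$. Team $e$ wins unless it is restricted and $B_{e+1}\succ b_e$. In that case
\[
B_{e+1}\succ E_e\succeq y_e,\qquad y_e\succ R_{e+2},\qquad y_e\succ R_{e+3}.
\]
Team $e+1$ is unrestricted, because $R_e\succ y_{e+1}$. So it wins by \eqref{winu}, with $b_{e+1}=B_{e+1}\geq b_e$.

Either way, some team $g$ wins with $b_g\geq B/2$, and its winning cell $H$ has $V(H)\geq b_g$. If $V(H)\geq5h$, then $W\geq V(H)$ by Lemma \ref{roles}(2). If not, the asserted bound is negative. $\square$

\subsection{The common part is large}

The next lemma shows that condition (c) costs little for at least one cell of takers.

\begin{lemma}\label{key}
Suppose $B<\tau$. There are a cell $H$ of team $a+1$ consisting of takers, a parity, and a good $K_0$ with the following property. Let $i\in H$, and let $K\neq K_0$ lie in a block of that parity on the list of $\alpha$. If some report of $i$ causes $K$ to be assigned to a bidder, then $K$ is assigned to a bidder at the honest profile.
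\end{lemma}

\emph{Proof.} Put $g=a+1$. We have $R_a=E_a=\tau_a$, and $R_e\preceq R_a$ for every $e$. Consequently, if only the reports of team $g$ are varied, then
\begin{equation}\label{simple}
g\text{ is restricted}\iff y_g\geq\tau,
\qquad
g\text{ wins}\iff B_g\geq\tau .
\end{equation}
At the honest profile, the $Y$-cells of team $g$ have $P<\tau$ and its $X$-cells have $P<4\tau$.

\emph{Step 1: choice of $H$.} By \eqref{simple}, each $X$-cell of team $g$ has $\pi\geq4\tau$. If both $X$-cells have $P<3\tau$, then both consist of takers.

Suppose instead that some $X$-cell has $P\geq3\tau$. By \eqref{simple}, a $Y$-cell can win only by making the team restricted. That $X$-cell then has $V\geq\frac32\tau$, by \eqref{halfP}. So both $Y$-cells have $\pi\geq\frac32\tau$. Since $\frac34\cdot\frac32>1$, both consist of takers.

In either case we have two cells of takers. Whether team $a$ is restricted does not depend on team $g$. Put $Z=B_g$ if team $a$ is restricted, and $Z=R_g$ if it is not. The number $Z$ is a maximum of terms, each of which depends on a single cell. Pick a cell that supplies the maximum, and let $H$ be one of our two cells of takers that differs from it.

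Let $i\in H$ change her report, and mark the new quantities with primes. By the choice of $H$,
\begin{equation}\label{mono}
Z'\succeq Z .
\end{equation}
Suppose that at the new profile a cell $G$ wins and contains a bidder.

\emph{Step 2: $G$ lies in team $g$.} Buyer $i$ is still a taker, so $G\neq H$ by Lemma \ref{roles}(1). If $H$ were an $X$-cell, then by \eqref{simple} the team would be unrestricted with $P'(H)\geq4\tau$, and $H$ would be the winning cell. So $H$ is a $Y$-cell, $P'(H)\geq\tau$, and the team is restricted. The other $Y$-cell has $V<\tau$, so $G$ is the $X$-cell with the larger restricted value.

This cell and its restricted matching depend neither on $i$ nor on her report. The matching avoids all blocks of one parity on the list of $\sigma_a=\alpha$, and we choose that parity. If $H$ is an $X$-cell, we choose either parity.

\emph{Step 3: $G$ lies outside team $g$.} We claim that $G$ also wins at the honest profile, with the same matching. We consider the three teams in turn.

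Team $a+2$ is compared with $R_a$ in both \eqref{restr} and \eqref{winu}. Since $B_{a+2}<\tau$, it is unrestricted and loses. So $G$ is not in this team.

Suppose $G$ is in team $a-1$. Condition \eqref{winu} would require $B_{a-1}\succ R_a$, which is false. So at the new profile the team is restricted, which gives $y_{a-1}\succ R'_g$, and it has $b'_{a-1}\succ B_a$. The last relation gives $R_{a-1}\succ y_a$. Hence team $a$ is unrestricted, and \eqref{mono} reads $R'_g\succeq R_g$. Team $a-1$ is therefore restricted at the honest profile too. Its admissible matchings are determined by the list of $\sigma_{a-2}$, which has not changed. So it wins at the honest profile, with the same cell and matching.

Suppose $G$ is in team $a$. Its admissible matchings and the number $b_a$ do not depend on team $g$. If team $a$ is restricted, then $b_a\succ B'_g\succeq B_g$, and the claim follows. If it is not, then $R'_g\succeq R_g$, and by \eqref{winu} it suffices to show that $E'_{a-1}\succeq E_{a-1}$. If team $a-1$ is restricted at the new profile, then it is restricted at the honest one, and $E'_{a-1}=E_{a-1}$. Otherwise $E'_{a-1}=R_{a-1}\succeq E_{a-1}$. This proves the claim.

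\emph{Step 4: choice of $K_0$.} By Steps 2 and 3, if a good in a block of the chosen parity goes to a bidder at the new profile, then $G$ is the honest winning cell and $\mu_G$ is unchanged. Condition \eqref{test} for its members is unchanged as well.

If $G$ has no taker at the honest profile, then every bidder of $G$ at the new profile is also a bidder at the honest one. If $G$ has a taker $j$ at the honest profile, then by Lemma \ref{roles}(1) only $j$ can be a bidder of $G$ at the new profile. In that case let $K_0$ be her good in $\mu_G$, if she has one. In all other cases let $K_0$ be arbitrary. This choice does not depend on $i$ or on her report. $\square$

\begin{lemma}\label{comm}
If $B<\tau$, then $W\geq\tau/2-85h$.
\end{lemma}

\emph{Proof.} Write $F=F_\alpha$, and recall that $T(\alpha)=320\tau$. By \eqref{dom}, for every real buyer $i$ we have
\begin{equation}\label{Fv}
F(K)\leq v_{iK}\leq h .
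\end{equation}
Take $H$, the parity and $K_0$ from Lemma \ref{key}. Let $A$ be the set of reserved goods of members of $H$ that lie in blocks of the chosen parity. Let $D$ be the set of reserved goods of members of $\alpha$.

Every good $\gamma(i)\in A\setminus(D\cup\{K_0\})$ is assigned to someone. Indeed, $i$ is a taker who satisfies (a) and (b). If (c) holds, she receives the good. If (c) fails, a bidder receives it, by Lemma \ref{key}.

We next bound $F(A)$ from below. Let $c_t$ be the smallest value of $F$ in block $t$ of the list of $\alpha$. Then $h\geq c_1\geq\dots\geq c_q$, and
\[
320\tau\leq80(h+c_1+\dots+c_{q-1}).
\]
So $c_2+\dots+c_q\geq4\tau-2h$. The sum of the $c_t$ over either parity is at least half of $c_2+\dots+c_q$. The cell $H$ has five reserved goods in each block, so
\[
F(A)\geq10\tau-5h .
\]

We now bound $F(D)$ from above. Member $t$ of $\alpha$, say $j$, has a reserved good that minimizes \eqref{least} among at least $61$ goods of block $t$ on the list of $\sigma_{a-1}$. So $F(\gamma(j))-f_{j,\gamma(j)}$ is at most $1/61$ of the total of $F$ over that block. These blocks contain $n$ goods in all, so their totals add up to at most $T(\alpha)$. Moreover, $\gamma$ is a matching on $\alpha$, and $\alpha$ lies in a single cell. By \eqref{dom},
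\[
\sum_{j\in\alpha}f_{j,\gamma(j)}\leq P(\alpha)\leq4B_a<4\tau .
\]
Therefore
\[
F(D)\leq\frac{320}{61}\tau+4\tau\leq\frac{19}2\tau .
\]

The assigned goods thus have total $F$ at least $F(A)-F(D)-h\geq\tau/2-6h$. At most $79$ of them go to fictitious buyers. The lemma follows from \eqref{Fv}. $\square$

We can now prove the main result.

\begin{theorem}\label{main}
Suppose that valuations satisfy \eqref{val} and \eqref{dom}. For all $n$ and $m$, the auction of this section is deterministic, truthful and individually rational, and has nonnegative payments. At every signal profile,
\[
W\geq\frac{\OPT}{52000}-85h .
\]
\end{theorem}

\emph{Proof.} By Lemmas \ref{feas} and \ref{truth}, only the welfare bound remains. We have $v_{iK}\leq w_{iK}+\sum_\sigma F_\sigma(K)$, and an allocation uses at most $n$ goods. The four cells of team $g$ have total $P$ at most $10B_g$. Summing over the $16$ cells and the $80$ squads,
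\[
\OPT\leq\sum_HP(H)+\sum_\sigma T(\sigma)\leq40B+80\cdot320\,\tau\leq25640\max\{B,\tau\}.
\]
Lemmas \ref{priv} and \ref{comm} give $W\geq\frac12\max\{B,\tau\}-85h$. $\square$

\section{Conclusion}

For unit-demand valuations satisfying \eqref{val} and \eqref{dom}, a surplus of goods does not make randomization necessary. A deterministic truthful auction obtains a constant fraction of the optimal welfare, up to the value of a bounded number of goods. Asymmetry is necessary: in the resale model with many goods, a symmetric deterministic truthful auction can be held to the value of about one good when $\OPT$ is of order $n$.

Three questions remain. The best constant $c$ in a guarantee $W\geq c\,\OPT-O(h)$ lies between $1/52000$ and $1/2$, and we have not tried to optimize it. We do not know whether the additive term can be removed. Our auction has no purely multiplicative guarantee, and we have determined the best multiplicative ratio only for symmetric auctions and for two buyers, in both cases with enough goods. Finally, condition (c) quantifies over all reports of a buyer, and we have not studied the running time of the auction.

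\end{document}
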